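# Intermediate efficiency of weighted goodness-of-fit statistics under arbitrarily heavy tails

Claude

*Autonomous unpublished manuscript*

*Abstract*: We compare the truncated Eicker-Jaeschke test and both Anderson-Darling tests with the Kolmogorov-Smirnov test, under local alternatives whose tails may be arbitrarily heavy. For the truncated test we find an exact asymptotic formula for the ratio of sample sizes. It holds when the truncation point is at least of order $1/n$ and the squared weighted drift grows faster than $\log\log n$. For the untruncated supremum test we give a necessary and sufficient condition for the intermediate efficiency to exist, and find its value, when $n$ times the squared Kolmogorov distance grows faster than $\log\log n$. For the integral test the known formula is extended to contamination by any fixed continuous distribution, in a proportion $\theta_n\to0$ with $n\theta_n^2\to\infty$. In these ranges the results answer questions left open by Ćmiel, Inglot and Ledwina (2020). Finally, we give a data-driven truncation for which their formula for the truncated test holds under all such contaminations.

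## 1. Introduction

Dividing the empirical process by its standard deviation is the usual way to make a goodness-of-fit test sensitive to the tails. The idea goes back to Anderson and Darling (1952) and underlies the higher criticism of Donoho and Jin (2004); cf. Jager and Wellner (2004), Li and Siegmund (2015), and Ledwina (2026) for further developments. We ask how many observations this weighting saves when the tails of the alternative are heavy.

Let $\hat F_n$ be the empirical distribution function of $n$ observations from $(0,1)$, and put
$$\sigma_n(t)=\sqrt{nt(1-t)},\qquad Z_n(t)=n|\hat F_n(t)-t|/\sigma_n(t).$$
We study the statistics
$$\mathcal E_n=\mathcal E_n(\kappa_n)=\sup_{\kappa_n\le t\le1-\kappa_n}Z_n(t),\qquad \mathcal S_n=\sup_{0<t<1}Z_n(t),\qquad \mathcal I_n=\Big\{\int_0^1Z_n^2(t)\,dt\Big\}^{1/2},\tag{1.1}$$
where $\kappa_n\in(0,1/2]$. The benchmark is $\mathcal K_n=\sqrt n\sup_t|\hat F_n(t)-t|$.

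Borovkov and Sycheva (1968) studied fixed truncation. Eicker (1979) and Jaeschke (1979) found the null limit laws of the suprema, and Mason (1985) investigated deviations of $\mathcal S_n$. The work closest to ours is Ćmiel, Inglot and Ledwina (2020), cited below as CIL. They applied the efficiency of Kallenberg (1983), in the form given by Inglot et al. (2019), to alternatives $t+\theta_nA(t)$ with $n\theta_n^2\to\infty$. With $A^*(t)=A(t)/\sqrt{t(1-t)}$, their Theorems 4 and 5 give
$$e_{\mathcal{EK}}=\frac{\sup_t[A^*(t)]^2}{4\|A\|_\infty^2},\qquad e_{\mathcal{IK}}=\frac{\|A^*\|_2^2}{2\|A\|_\infty^2},\qquad e_{\mathcal{SK}}=0.\tag{1.2}$$
The respective assumptions are as follows.

- $A^*$ tends to 0 at both ends, $\kappa_n\to0$, $\liminf n\kappa_n/\log^2n>0$, $\theta_n=o(\sqrt{\kappa_n})$ and $n\theta_n^2/\log\log n\to\infty$.
- $\int_0^1|A(t)|^{2l}[t(1-t)]^{-1}dt<\infty$ for some $l\in(0,1/2)$.
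- $|A(t)|\le C[t(1-t)]^{1-\varpi}$ and $\theta_n=o(n^{-\varpi})$ for some $\varpi\in[0,1/2)$, and $\log(n\theta_n^2)/\log\log n\to\infty$.

For unbounded $A^*$, CIL computed a ratio of slopes in a restricted range and suggested that $e_{\mathcal{EK}}=\infty$ there. They asked whether and when $e_{\mathcal{EK}}$ and $e_{\mathcal{SK}}$ exist without the tail conditions, and they called for a data-driven choice of $\kappa_n$. Inglot (2019) proved that the Neyman-Pearson test has infinite efficiency with respect to $\mathcal K_n$ for a class of heavy-tailed densities.

Our main result, Theorem 4, concerns general sequences of local alternatives. For the alternatives above, with any $A$, it reads as follows. Put $m_n=\sup_{[\kappa_n,1-\kappa_n]}|A^*|$, and assume $\liminf n\kappa_n>0$ and $n\theta_n^2m_n^2/\log\log n\to\infty$. Then the sample size $N_n$ that the Kolmogorov-Smirnov test needs to match $\mathcal E_n$ satisfies
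$$\frac{N_n}{n}\sim\frac{m_n^2}{4\|A\|_\infty^2}\,\psi\Big(\frac{\theta_nm_n}{\sqrt{\kappa_n}}\Big),\tag{1.3}$$
where
$$\psi(u)=2h(u)/u^2,\qquad h(u)=(1+u)\log(1+u)-u,\qquad\psi(0)=1,\quad\psi(\infty)=0.$$
This contains the first formula in (1.2) and confirms the suggestion of CIL. It also shows that outside their range heavy tails can give efficiency zero.

Theorem 5 characterizes the existence and the value of $e_{\mathcal{SK}}$ when $n\theta_n^2/\log\log n\to\infty$. Every value in $[0,\infty]$ occurs, and so does non-existence. Theorem 6 removes the integrability condition from the second formula in (1.2). Theorem 7 shows that for a data-driven truncation the first formula needs only $\theta_n\to0$ and $n\theta_n^2\to\infty$.

Sections 2 and 3 describe the setting and the benchmark. Sections 4-6 treat the statistics (1.1) under the null hypothesis and under alternatives. The efficiencies are given in Section 7 and illustrated in Section 8. Section 9 deals with the data-driven truncation and Section 10 with the scope of the results. Proofs are in the Appendix.

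## 2. Testing problem, alternatives and efficiency

Let $X_1,\dots,X_n$ be independent, with a common continuous distribution function on $[0,1]$. The hypothesis $\mathbb H_0$ says that their law is the uniform law $P_0$. We consider laws $P_n$ on $[0,1]$ with continuous distribution functions $F_n$ such that
$$0<\Delta_n=\sup_t|F_n(t)-t|\to0.\tag{2.1}$$
A *path* is a sequence of the special form
$$F_n(t)=t+\theta_nA(t),\qquad A(t)=H(t)-t,\qquad\theta_n\in(0,1),\quad\theta_n\to0,\tag{2.2}$$
where $H$ is a fixed, continuous, non-uniform distribution function on $[0,1]$. Up to a rescaling of $A$ and $\theta_n$, these are the alternatives of CIL. For a path we put $m=\sup_{(0,1)}|A^*|\in(0,\infty]$.

To show that suitable significance levels exist, we sometimes assume that for large $n$
$$F_n(t)\ge t/2\quad\text{and}\quad1-F_n(1-t)\ge t/2,\qquad0<t\le1/2.\tag{2.3}$$
This holds for every path, and also when $H$ in (2.2) depends on $n$.

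The level $\alpha_n$ test based on a statistic $\mathcal T_n$ rejects when $\mathcal T_n>x_n$, where $x_n=\inf\{x:P_0^n(\mathcal T_n>x)\le\alpha_n\}$. Denote its power by $\beta_n=P_n^n(\mathcal T_n>x_n)$. Levels $\alpha_n\in(0,1)$ are *admissible* if
$$\alpha_n\to0,\qquad0<\liminf\beta_n\le\limsup\beta_n<1.$$
Let $N_n=N_n(\mathcal T)$ be the least integer such that, for all $N\ge N_n$, the level $\alpha_n$ test based on $\mathcal K_N$ has power at least $\beta_n$ under $P_n^N$. The *intermediate efficiency* $e_{\mathcal{TK}}$ exists and equals $e\in[0,\infty]$ if admissible levels exist and $N_n/n\to e$ for all of them.

We write $a_n\sim a_n'$ if the ratio tends to 1, and $a_n\asymp a_n'$ if it stays between two positive constants. Convergence in probability and the symbols $O_P$, $o_P$ refer to $P_n^n$.

## 3. The sample size of the Kolmogorov-Smirnov test

The following fact is implicit in Inglot et al. (2019) and Inglot (2019). It requires no regularity of the competing statistic.

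**Proposition 1.** *Under (2.1), for any statistic and any admissible levels,*
$$N_n\sim\frac{\log(1/\alpha_n)}{2\Delta_n^2}.\tag{3.1}$$

**Remark 1.** Inglot et al. (2019) also require $\log\alpha_n=o(n)$. We omit this requirement, because very heavy tails can give non-degenerate power at exponentially small levels. By (3.1) it is equivalent to $\Delta_n^2N_n/n\to0$. In particular, it holds automatically whenever $N_n/n$ is bounded.

## 4. Deviations of $\mathcal E_n$ and $\mathcal S_n$ under $\mathbb H_0$

Put
$$J(x,\sigma)=\frac{x^2}{2}\,\psi\Big(\frac x\sigma\Big)=\sigma^2h\Big(\frac x\sigma\Big),\qquad\ell_n=\log\log\big(16\min\{n,1/\kappa_n\}\big)\ge1.$$

**Lemma 1.** *If $x_n^2/\ell_n\to\infty$, $x_n\sqrt{n\kappa_n}\to\infty$ and $x_n\sqrt{\kappa_n/n}\to0$, then*
$$-\log P_0^n(\mathcal E_n\ge x_n)\sim J(x_n,\sqrt{n\kappa_n})\to\infty.\tag{4.1}$$

**Lemma 2.** *If $x_n/\sqrt{\log\log n}\to\infty$, then $P_0^n(\mathcal S_n\ge x_n)\asymp x_n^{-2}$.*

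**Remark 2.** Under further restrictions, Lemma 2 of CIL gives the exponent $x_n^2/2$ when $x_n/\sqrt{n\kappa_n}\to0$, and $o(x_n^2)$ when this ratio tends to infinity. Formula (4.1) is exact in both zones and between them. Its upper bound uses the classical martingale and blocking method; cf. Bennett (1962) and Shorack and Wellner (1986), Chapter 11. The polynomial tail of $\mathcal S_n$ is well known, and Mason (1985) found its exponent when $\log x_n/\log\log n\to\infty$. We prove Lemma 2 to cover the range needed here.

## 5. The behavior of $\mathcal E_n$ and $\mathcal S_n$ under sequences of alternatives

Define the weighted drift and its truncated supremum by
$$\mu_n(t)=n|F_n(t)-t|/\sigma_n(t),\qquad b_n=\sup_{\kappa_n\le t\le1-\kappa_n}\mu_n(t).$$
For a path, $b_n=\sqrt n\,\theta_nm_n$. Our assumption for $\mathcal E_n$ is
$$b_n^2/\ell_n\to\infty\qquad\text{and}\qquad n\kappa_nb_n^2\to\infty.\tag{5.1}$$
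The second condition follows from the first when $\liminf n\kappa_n>0$.

**Theorem 1.** *Under (2.1) and (5.1), $\mathcal E_n/b_n\to1$ in probability.*

In general $\mathcal S_n$ has no deterministic equivalent. Its size is governed by the drift at the observed points.

**Theorem 2.** *Assume (2.1). Put $W_n=\max_{i\le n}\mu_n(X_i)$ and $a_n=\sqrt{\log\log n}$. Then*
$$\log(\mathcal S_n+a_n)-\log(W_n+a_n)=O_P(1).$$

## 6. The integral Anderson-Darling statistic

We quote the following result from Inglot and Ledwina (1993); see Lemma 5 of CIL.

**Lemma 3.** *If $x_n\to\infty$ and $x_n=o(\sqrt n)$, then $-\log P_0^n(\mathcal I_n\ge x_n)\sim x_n^2$.*

CIL use their integrability condition to prove asymptotic normality of $\mathcal I_n$. For the efficiency a law of large numbers is enough, and it holds without that condition.

**Theorem 3.** *For every path with $n\theta_n^2\to\infty$, we have $\mathcal I_n/(\sqrt n\,\theta_n)\to\|A^*\|_2\in(0,\infty]$ in probability.*

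## 7. Intermediate efficiencies of $\mathcal E_n$, $\mathcal S_n$ and $\mathcal I_n$ with respect to $\mathcal K_n$

**Theorem 4.** *Assume (2.1) and (5.1). Then, for all admissible levels,*
$$\frac{N_n(\mathcal E)}{n}\sim\frac{b_n^2}{4n\Delta_n^2}\,\psi\Big(\frac{b_n}{\sqrt{n\kappa_n}}\Big).\tag{7.1}$$
*If (2.3) also holds, admissible levels exist. In that case $e_{\mathcal{EK}}$ exists if and only if the right-hand side of (7.1) has a limit in $[0,\infty]$, and it equals this limit.*

**Corollary 1.** *Consider a path, and assume $\kappa_n\to0$, $\liminf n\kappa_n>0$ and $n\theta_n^2m_n^2/\log\log(1/\kappa_n)\to\infty$.*

(i) *Let $m<\infty$. Then $e_{\mathcal{EK}}$ exists if and only if $\theta_n/\sqrt{\kappa_n}$ has a limit $\lambda\in[0,\infty]$, and then*
$$e_{\mathcal{EK}}=\frac{m^2\,\psi(\lambda m)}{4\|A\|_\infty^2}.$$

(ii) *Let $m=\infty$. Then $e_{\mathcal{EK}}=\infty$, respectively $e_{\mathcal{EK}}=0$, if and only if*
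$$\frac{m_n\sqrt{\kappa_n}}{\theta_n}\,\log\Big(2+\frac{\theta_nm_n}{\sqrt{\kappa_n}}\Big)$$
*tends to $\infty$, respectively to $0$. In particular, $e_{\mathcal{EK}}=\infty$ whenever $\theta_n=O(\sqrt{\kappa_n})$.*

For $\mathcal S_n$, put $d_n=n\Delta_n^2$ and
$$\Lambda_n(c)=n\,P_n\{t:\mu_n(t)>\exp(c\,d_n)\},\qquad c>0.$$
This is the expected number of observations at which the drift exceeds $\exp(c\,d_n)$.

**Theorem 5.** *Assume (2.1) and $d_n/\log\log n\to\infty$. Then $e_{\mathcal{SK}}$ exists and equals $e\in[0,\infty]$ if and only if*
$$\Lambda_n(c)\to\infty\ \text{ for all }c\in(0,e),\qquad\Lambda_n(c)\to0\ \text{ for all }c\in(e,\infty).\tag{7.2}$$

**Corollary 2.** *For a path, $e_{\mathcal{SK}}=0$ in each of the following cases:*

(i) *$m<\infty$ and $n\theta_n^2/\log\log n\to\infty$;*

(ii) *$|A(t)|\le C[t(1-t)]^\delta$ for some $\delta\in(0,1)$, and $n\theta_n^2/\log n\to\infty$.*

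**Theorem 6.** *For every path with $n\theta_n^2\to\infty$, the efficiency of $\mathcal I_n$ exists and*
$$e_{\mathcal{IK}}=\frac{\|A^*\|_2^2}{2\|A\|_\infty^2}\in(0,\infty].$$

**Remark 3.** Corollary 1 (i) shows that, in its setting, $\theta_n=o(\sqrt{\kappa_n})$ is necessary as well as sufficient for the first formula in (1.2). The assumptions of Lemma 7 of CIL imply those of Corollary 1 (ii) and include $\theta_n^2m_n^2/\kappa_n\to0$. Under them we therefore get $e_{\mathcal{EK}}=\infty$, as suggested in their Section 9, with the rate $N_n/n\sim m_n^2/(4\|A\|_\infty^2)$. The extra requirement in Remark 1 is met in this case, since $\theta_nm_n\to0$.

**Remark 4.** In Theorems 4 and 5 the iterated logarithm conditions cannot be replaced by $n\theta_n^2\to\infty$. Let $A$ vanish outside $[1/4,3/4]$, and take $\kappa_n=n^{-1/2}$ and $n\theta_n^2=o(\log\log n)$. Outside $[1/4,3/4]$ the process $Z_n$ coincides with the one computed from the uniform variables $F_n(X_i)$. Inside, both are $o_P(\sqrt{\log\log n})$. By Jaeschke (1979), under $\mathbb H_0$ both $\mathcal E_n$ and $\mathcal S_n$, divided by $\sqrt{2\log\log n}$, tend to 1 in probability. Hence each statistic equals its null version with probability tending to 1, and no levels are admissible.

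## 8. Examples of heavy-tailed departures

Both families below appear in CIL as cases not covered by their theorems on $\mathcal E_n$ and $\mathcal S_n$.

### 8.1. Lehmann alternatives

Let $H(t)=t^\delta$ with $0<\delta<1/2$. Then $m_n\sim\kappa_n^{\delta-1/2}$ as $\kappa_n\to0$. Take $\kappa_n=n^{-s}$ and $\theta_n=n^{-q}$, where $0<s\le1$ and $0<q<1/2+s(1/2-\delta)$. Then (5.1) holds. Since $\psi(u)\sim2u^{-1}\log u$ as $u\to\infty$, Theorem 4 gives
$$4\|A\|_\infty^2\,\frac{N_n(\mathcal E)}n\sim\begin{cases}n^{s(1-2\delta)},&q>s(1-\delta),\\ \psi(1)\,n^{s(1-2\delta)},&q=s(1-\delta),\\ 2[s(1-\delta)-q]\,n^{q-s\delta}\log n,&q<s(1-\delta).\end{cases}$$
Thus $e_{\mathcal{EK}}=\infty$ for $q\ge s\delta$, while $e_{\mathcal{EK}}=0$ for $q<s\delta$.

If $\kappa_n=\theta_n^{1/(1-\delta)}$ and $n\kappa_n/\log\log n\to\infty$, then (7.1) gives
$$N_n(\mathcal E)/n\asymp\theta_n^{-(1-2\delta)/(1-\delta)}.\tag{8.1}$$
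No test attains a larger order. This follows from (3.1) and inequality (A.4) below, because the Kullback-Leibler divergence of $P_n$ from $P_0$ is $\int_0^1h(\theta_nA'(t))\,dt=O(\theta_n^{1/(1-\delta)})$. The same order appears in Inglot (2019) for the Neyman-Pearson test.

For $\mathcal S_n$, assume $n\theta_n^2/\log\log n\to\infty$ and $(\log n)/(n\theta_n^2)\to\gamma\in[0,\infty]$. For large $n$ the set in the definition of $\Lambda_n(c)$ is an interval $(0,t_n)$, with $\log(1/t_n)\sim2c\,d_n/(1-2\delta)$. Put $g_n=n\theta_nA(t_n)=\exp(c\,d_n)\sigma_n(t_n)$. Then $g_n\le\Lambda_n(c)=g_n+nt_n\le g_n+2g_n^2$, and
$$\log g_n=\frac12\log n-\Big(\frac{2\delta c}{1-2\delta}+o(1)\Big)d_n.$$
Theorem 5 yields
$$e_{\mathcal{SK}}=\frac{(1-2\delta)\gamma}{4\delta\|A\|_\infty^2},$$
which can be any element of $[0,\infty]$.

### 8.2. Pareto contamination of the Gaussian model

Let $H=\Pi\circ\Phi^{-1}$. Here $\Phi$ is the standard normal distribution function, and $\Pi$ is the symmetric Pareto distribution function with $\Pi(-x)=x^{-\zeta}/2$ for $x\ge1$. As $t\to0$,
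$$H(t)\sim\tfrac12[2\log(1/t)]^{-\zeta/2},\qquad\log A^*(t)\sim\tfrac12\log(1/t).$$
Let $\zeta>2$ and $\theta_n=n^{-q}$ with $0<q<1/2$. For any $\epsilon\in(0,1)$ and large $n$, the set defining $\Lambda_n(c)$ lies between the two sets $\{t:\min(t,1-t)<\exp(-2(1\pm\epsilon)c\,d_n)\}$. Hence
$$\Lambda_n(c)\sim n\theta_n(4c\,d_n)^{-\zeta/2}=\big(4c\|A\|_\infty^2\big)^{-\zeta/2}\,n^{(\zeta-1)(q-q_\zeta)},\qquad q_\zeta=\frac{\zeta-2}{2\zeta-2}.$$
So $e_{\mathcal{SK}}=0$ for $q<q_\zeta$ and $e_{\mathcal{SK}}=\infty$ for $q>q_\zeta$. For $q=q_\zeta$ the efficiency does not exist. In that case (A.8) and (A.9) show that the limit depends on the power: if $\beta_n\to\beta\in(0,1)$, then
$$\frac{N_n(\mathcal S)}n\to\frac{[-\log(1-\beta)]^{-2/\zeta}}{4\|A\|_\infty^2}.$$
This is a local counterpart of the random limits that Jager and Wellner (2004) studied under fixed alternatives.

The condition of CIL for $\mathcal I_n$ fails when $\zeta\le2$. By Theorem 6, $e_{\mathcal{IK}}$ is finite for $\zeta>1$ and infinite for $0<\zeta\le1$.

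## 9. A data-driven truncation

The truncation leading to (8.1) depends on the unknown alternative. Moreover, every sequence $\kappa_n\to0$ with $\liminf n\kappa_n>0$ has efficiency zero on some path: take $m<\infty$ and $\theta_n=\kappa_n^{1/4}$ in Corollary 1.

Lemma 1 puts different truncations on a common scale, so we can maximize over them. Define
$$r(x,\sigma)=\sqrt{2J(x,\sigma)},\qquad\pi(\kappa)=2\sqrt{\log\lceil\log_2(1/\kappa)\rceil},$$
$$\mathcal D_n=\sup_{1/n\le\kappa\le1/2}\big\{r\big(\mathcal E_n(\kappa),\sigma_n(\kappa)\big)-\pi(\kappa)\big\}.\tag{9.1}$$
The ingredients are known. Maximizing a pointwise large deviation exponent is the idea of Berk and Jones (1979), and the additive penalty follows Dümbgen and Spokoiny (2001). Dümbgen and Wellner (2014) combined the two in a closely related statistic, and proved a tail bound of the type given in the first part of Lemma 4. Our contribution is the efficiency statement, Theorem 7.

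**Lemma 4.** *For each $\epsilon\in(0,1)$ there is $C_\epsilon$ such that $P_0^n(\mathcal D_n\ge x)\le C_\epsilon\exp\{-(1-\epsilon)x^2/2\}$ for all $n\ge2$ and $x>0$. If $x_n\to\infty$ and $x_n=o(\sqrt n)$, then $-\log P_0^n(\mathcal D_n\ge x_n)\sim x_n^2/2$.*

**Theorem 7.** (i) *For every path with $n\theta_n^2\to\infty$, the efficiency of $\mathcal D_n$ exists and*
$$e_{\mathcal{DK}}=\frac{\sup_{0<t<1}[A^*(t)]^2}{4\|A\|_\infty^2}\in[1,\infty].$$

(ii) *Assume (2.1) and (2.3). Let $\kappa_n$ be any truncation, possibly depending on $F_n$, with $n\kappa_n\ge\log\log n$ and $b_n^2/\ell_n\to\infty$. Then both $\mathcal D_n$ and $\mathcal E_n(\kappa_n)$ have admissible levels, and for any choice of admissible levels for each of them*
$$\liminf_{n\to\infty}N_n(\mathcal D)/N_n(\mathcal E)\ge1.$$

In particular, under the assumptions of (8.1), $\mathcal D_n$ attains that order without knowledge of $\delta$ or $\theta_n$.

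## 10. Discussion

Formula (1.3) separates two effects of lowering the truncation point. The factor $m_n^2$ is the gain from seeing more of the tail. The factor $\psi$ is the loss that arises when the null deviations of the count near $\kappa_n$ cease to be Gaussian. Without truncation, the level is determined on the logarithmic scale by a single observation, which is why the efficiency of $\mathcal S_n$ can fail to exist.

The obstacle named in CIL was non-degeneracy of the asymptotic power. We obtain it from a bound on the atoms of the statistic, Lemma A.3, so no limit law is needed.

For $\mathcal E_n$ and $\mathcal S_n$ we do not determine the efficiency when the iterated logarithm conditions fail. We also do not treat positive truncations so far below $1/n$ that the second part of (5.1) fails. The efficiency results are asymptotic, and we have not studied their finite sample accuracy.

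## Appendix: Proofs

### A.1. Auxiliary facts

Taylor's formula gives $\psi(u)=\int_0^12(1-s)(1+su)^{-1}ds$. So on $[0,\infty)$ the function $\psi$ is strictly decreasing, $u\psi(u)$ is increasing, and $\psi(u)\ge1/(1+u)$. Also $u\psi(u)\ge\log(1+u)$, because $(2+u)\log(1+u)\ge2u$. It follows that $J$ increases in both arguments and, for $c\ge1$,
$$\begin{gathered}J(cx,\sigma)\le c^2J(x,\sigma),\qquad J(x,c\sigma)\le cJ(x,\sigma),\\ J(x,\sigma)\ge\tfrac14\min\{x^2,x\sigma\},\qquad J(x,\sigma)\ge\tfrac12x\sigma\log(1+x/\sigma).\end{gathered}\tag{A.1}$$

Let $G_k$ be the empirical distribution function of independent uniform variables $U_1,\dots,U_k$, with order statistics $U_{(i)}$. Recall that $G_k(u)/u$ is a reverse martingale in $u$ and that $(G_k(u)-u)/(1-u)$ is a martingale. The next two lemmas are standard; cf. Shorack and Wellner (1986), Chapters 10 and 11.

**Lemma A.1.** *For $0<s\le1/2$, $\rho>1$ and $x>0$,*
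$$P_0^n\Big(\sup_{s\le t\le\min(\rho s,1/2)}Z_n(t)\ge x\Big)\le2\exp\{-\rho^{-2}J(x,\sigma_n(s))\}.$$

*Proof.* Put $\sigma=\sigma_n(s)$ and $M(t)=ns(G_n(t)/t-1)$. On the given interval $|M(t)|\ge\sigma Z_n(t)/\rho$. For $\lambda>0$, Bennett's bound gives $E\exp\{\pm\lambda M(s)\}\le\exp\{\sigma^2(e^\lambda-1-\lambda)\}$. Moreover,
$$\sup_{\lambda\ge0}\{\lambda y-\sigma^2(e^\lambda-1-\lambda)\}=J(y/\sigma,\sigma),\qquad y\ge0.\tag{A.2}$$
Doob's inequality therefore bounds the probability by $2\exp\{-J(x/\rho,\sigma)\}$. Now use (A.1). $\Box$

**Lemma A.2.** *For $\epsilon,\eta\in(0,1)$ there is $K\ge2$ such that, for every $k$, the following hold with probability at least $1-\eta$:*

(a) *$k|G_k(u)-u|\le\epsilon k\min(u,1-u)+K$ for all $u\in[0,1]$;*

(b) *all the ratios $i/(kU_{(i)})$ and $(k+1-i)/(k(1-U_{(i)}))$ lie in $[1/K,K]$.*

*Proof.* Fix $C>1$. If $C<k$, Doob's inequality shows that with probability at least $1-1/(C\epsilon^2)$ we have $|G_k(u)-u|\le\epsilon u$ for all $u\ge C/k$. By monotonicity, $k|G_k(u)-u|\le\epsilon ku+2C$ then holds for all $u$. For $C\ge k$ this bound is trivial.

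At $u=U_{(i)}$ the bound gives $(1-\epsilon)kU_{(i)}\le(1+2C)i$. It also gives $i\le(2+2C^2)kU_{(i)}$ on the event $kU_{(1)}\ge1/C$, whose probability is at least $1-1/C$. Apply the same argument to the variables $1-U_i$ and take $C$ large. $\Box$

### A.2. Proof of Proposition 1

We use two known results. First, for a sample from any continuous $F$, the probability that $\sqrt N\sup|\hat F_N-F|>u$ is at most $2\exp(-2u^2)$ (Massart, 1990). Second, $-\log P_0^N(\mathcal K_N\ge u)\sim2u^2$ when $u\to\infty$ and $u^2/N\to0$ (Inglot and Ledwina, 1990). By the first, $\mathcal K_N-\sqrt N\Delta_n$ is tight under $P_n^N$, uniformly in $n$ and $N$.

Put $L=\log(1/\alpha_n)$ and fix $\epsilon\in(0,1)$. For every $N$, the critical value of $\mathcal K_N$ is at most $\sqrt{(L+\log2)/2}$. Since $L\to\infty$, the power tends to 1 uniformly over $N\ge(1+\epsilon)L/(2\Delta_n^2)$.

Now take $N=\lfloor(1-\epsilon)L/(2\Delta_n^2)\rfloor$ and $u=\sqrt{(1-\epsilon/2)L/2}$. The second result applies and gives $P_0^N(\mathcal K_N\ge u)>\alpha_n$ for large $n$. So the critical value is at least $u$. As $u-\sqrt N\Delta_n\to\infty$, the power tends to 0. Since $\beta_n$ stays away from 0 and 1, (3.1) follows. $\Box$

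### A.3. Proof of Lemma 1

Write $x=x_n$, $\kappa=\kappa_n$, $\sigma=\sigma_n(\kappa)$ and $J=J(x,\sigma)$. Then $x\to\infty$ and $x\sigma\to\infty$, so $J\to\infty$ by (A.1). Passing to subsequences, assume $\kappa\to\kappa_0$. If $\kappa_0=0$, then $\sigma\sim\sqrt{n\kappa}$. If $\kappa_0>0$, then $x/\sigma\to0$. In both cases $J\sim J(x,\sqrt{n\kappa})$. Fix $\rho>1$.

*Upper bound.* Apply Lemma A.1 at the points $t_j=\kappa\rho^j\le1/2$, $j\ge0$, and use symmetry about $1/2$. We have $\sigma_n(t_j)\ge\sigma$ and $\sigma_n^2(t_j)\ge\rho^j\sigma^2/2$. Hence at most $C\log(1+x/\sigma)$ indices satisfy $\sigma_n(t_j)\le x$, where $C$ depends only on $\rho$.

For the remaining indices $t_j\ge\max(\kappa,1/n)$, so there are at most $C\exp(\ell_n)$ of them. For each of them $J(x,\sigma_n(t_j))\ge\max(J,x^2/4)$. Therefore
$$P_0^n(\mathcal E_n\ge x)\le4C\Big[\log\Big(1+\frac x\sigma\Big)\exp\Big\{-\frac J{\rho^2}\Big\}+\exp\Big\{\ell_n-\frac{\max(J,x^2/4)}{\rho^2}\Big\}\Big].\tag{A.3}$$
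This inequality is valid for all $x\ge1$ and $\kappa\in(0,1/2]$. Under our assumptions $\log(1+x/\sigma)\le2J/(x\sigma)=o(J)$ and $\ell_n=o(x^2)$. So the right-hand side is at most $\exp\{-(\rho^{-2}-o(1))J\}$.

*Lower bound.* For probability measures $P,Q$ and an event $B$, the log-sum inequality gives
$$Q(B)\log(1/P(B))\le\mathrm{KL}(Q,P)+\log2,\tag{A.4}$$
where $\mathrm{KL}(Q,P)=\int\log(dQ/dP)\,dQ$.

Put $y=\rho x\sigma/n$, which tends to 0. Let $P$ and $Q$ be the binomial laws with parameters $(n,\kappa)$ and $(n,\kappa+y)$, and let $B=[n\kappa+x\sigma,\infty)$. Then $P_0^n(\mathcal E_n\ge x)\ge P(B)$. The mean of $Q$ exceeds the left end of $B$ by $(\rho-1)x\sigma$, and its variance is at most $2\sigma^2+\rho x\sigma=o(x^2\sigma^2)$. Thus $Q(B)\to1$. Moreover,
$$\begin{aligned}\mathrm{KL}(Q,P)&=n\kappa\,h\Big(\frac y\kappa\Big)+n(1-\kappa)\,h\Big(\frac{-y}{1-\kappa}\Big)\\&=\frac{\rho^2x^2}2\Big[(1-\kappa)\,\psi\Big(\frac{\rho(1-\kappa)x}\sigma\Big)+\kappa(1+o(1))\Big].\end{aligned}$$
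If $\kappa_0>0$, both the bracket and $\psi(x/\sigma)$ tend to 1. If $\kappa_0=0$, the first term in the bracket is eventually at most $\psi(x/\sigma)$, while $\kappa/\psi(x/\sigma)\le\kappa+\kappa x/\sigma\to0$. In both cases (A.4) gives $-\log P(B)\le(\rho^2+o(1))J$. Letting $\rho\downarrow1$ in the two bounds proves (4.1). $\Box$

### A.4. Proof of Lemma 2

Write $x=x_n$ and put $t=1/(4nx^2)$. If $\min_iX_i\le t$, then $Z_n(t)\ge(1-nt)/\sqrt{nt}\ge x$. This event has probability at least $nt/2=1/(8x^2)$.

For the upper bound take $\kappa=512/(nx^2)$. With probability at least $1-1024/x^2$ all observations lie in $(\kappa,1-\kappa)$, and then $\mathcal S_n=\mathcal E_n(\kappa)$. Since $\sigma_n(\kappa)\ge16/x$, (A.1) gives $J(x,\sigma_n(\kappa))\ge8\log(1+x^2/16)$. By (A.3) with $\rho=2$,
$$P_0^n(\mathcal E_n(\kappa)\ge x)=O\big(x^{-4}\log x+\exp(-x^2/16)\log n\big)=o(x^{-2}).\qquad\Box$$

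### A.5. Proof of Theorem 1

Write $\kappa=\kappa_n$. Since $b_n\le n\Delta_n/\sigma_n(\kappa)$, we have
$$b_n\sqrt{\kappa/n}\le\sqrt2\,\Delta_n\to0.\tag{A.5}$$
So Lemma 1 applies to every fixed positive multiple of $b_n$.

Represent the sample as $X_i=F_n^{-1}(U_i)$, so that $\hat F_n=G_n\circ F_n$, and put $R(u)=n|G_n(u)-u|$. Then
$$|\mathcal E_n-b_n|\le\sup_{\kappa\le t\le1-\kappa}R(F_n(t))/\sigma_n(t).$$
Fix $\epsilon,\eta\in(0,1)$. With probability at least $1-\eta-o(1)$, the following three bounds hold.

1. $R(u)\le\epsilon b_n\sigma_n(u)$ on $[\kappa,1-\kappa]$, by Lemma 1.
2. $R(u)\le\epsilon b_n\sigma_n(\kappa)$ outside $[\kappa,1-\kappa]$. Indeed, Doob's inequality gives $E\sup_{u\le\kappa}R^2(u)\le4n\kappa/(1-\kappa)\le16\sigma_n^2(\kappa)$, the other end is symmetric, and $b_n\to\infty$.
3. $R(u)\le\epsilon n\min(u,1-u)+K$ everywhere, by Lemma A.2.

Let $t\in[\kappa,1/2]$ and $u=F_n(t)$. If $u\le2t$, then $\sigma_n(u)\le2\sigma_n(t)$, and the first two bounds give $R(u)\le2\epsilon b_n\sigma_n(t)$. If $u>2t$, then $nu\le2n(u-t)\le2b_n\sigma_n(t)$, and the third gives $R(u)\le2\epsilon b_n\sigma_n(t)+K$.

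The case $t>1/2$ is symmetric. Hence $|\mathcal E_n/b_n-1|\le2\epsilon+K/(b_n\sigma_n(\kappa))$, and the last term tends to 0 by (5.1). $\Box$

### A.6. Proof of Theorem 2

For $0\le k\le n$ the function $t\mapsto(k-nt)/\sigma_n(t)$ is strictly decreasing, since its derivative has the sign of $-[t(n-k)+k(1-t)]$. Therefore $\mathcal S_n=\max_i\xi_i$, where
$$\xi_i=\max_{k\in\{i-1,i\}}|k-nX_{(i)}|/\sigma_n(X_{(i)}).$$
Use the representation from Section A.5, and let $\mathcal S_n^0$ be the statistic computed from the $U_i$. Lemma 2 implies $\mathcal S_n^0=O_P(a_n)$. So for large $K$ and $n$, with probability as close to 1 as we wish, $\mathcal S_n^0\le Ka_n$ and Lemma A.2 (b) holds. We work on this event.

Let $t=X_{(i)}\le1/2$ and $u=F_n(t)=U_{(i)}$. If $u\le2Kt$, then
$$|\xi_i-\mu_n(t)|\le\mathcal S_n^0\,\sigma_n(u)/\sigma_n(t)\le2K^{3/2}a_n.$$
If $u>2Kt$, then
$$\frac{nu}{2K}\le i-nt\le\sigma_n(t)\xi_i\le Knu,\qquad\frac{nu}2\le\sigma_n(t)\mu_n(t)\le nu,$$
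so $\xi_i/\mu_n(t)\in[1/(2K),2K]$. The case $t>1/2$ is symmetric. Taking maxima over $i$ shows that $(\mathcal S_n+a_n)/(W_n+a_n)$ lies between two positive constants depending only on $K$. $\Box$

### A.7. Proof of Theorem 3

Let $Y_1,Y_2,\dots$ have distribution function $H$, and let $\nu$ be binomial $(n,\theta_n)$. Take all these variables and the $U_i$ independent. Up to order, $Y_1,\dots,Y_\nu,U_{\nu+1},\dots,U_n$ is a sample from $F_n$. If $\hat H_k$ is the empirical distribution function of $Y_1,\dots,Y_k$, then
$$n[\hat F_n(t)-t]=n[G_n(t)-t]-\nu[G_\nu(t)-t]+\nu[\hat H_\nu(t)-t].\tag{A.6}$$
Since $n\theta_n\to\infty$, we have $\nu/(n\theta_n)\to1$ in probability.

Write $\|f\|_*^2=\int_0^1f^2(t)[t(1-t)]^{-1}dt$. As $kE\|G_k-\mathrm{id}\|_*^2=1$, (A.6) gives
$$\mathcal I_n=\nu n^{-1/2}\|\hat H_\nu-\mathrm{id}\|_*+O_P(1).$$
It remains to show that $\|\hat H_k-\mathrm{id}\|_*\to\|A\|_*$ in probability as $k\to\infty$. The integrals over $[\epsilon,1-\epsilon]$ converge by the Glivenko-Cantelli theorem. This settles the case $\|A\|_*=\infty$.

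Suppose $\|A\|_*<\infty$. By Lemma A.2 (b), with probability at least $1-\eta$ we have $\hat H_k\le KH$ and $1-\hat H_k\le K(1-H)$. Then
$$|\hat H_k(t)-t|\le K|A(t)|+(K+1)\min(t,1-t).$$
The right-hand side does not depend on $k$ and has finite norm $\|\cdot\|_*$. So on this event the integral outside $[\epsilon,1-\epsilon]$ is small for small $\epsilon$, uniformly in $k$. $\Box$

### A.8. Existence of admissible levels

Since $r$ increases in both arguments and $\pi$ is nonincreasing, (9.1) can be rewritten as
$$\mathcal D_n=\sup_{1/n\le t\le1-1/n}\big\{r(Z_n(t),\sigma_n(t))-\pi(\min(t,1-t))\big\}.\tag{A.7}$$

**Lemma A.3.** *Assume (2.1), and let $\mathcal T_n$ be one of $\mathcal E_n,\mathcal S_n,\mathcal I_n,\mathcal D_n$.*

(i) *Under $P_n^n$, the statistics $\mathcal S_n$ and $\mathcal I_n$ have no atoms. If (2.3) holds, then for an absolute constant $C$, all large $n$ and all $y>0$,*
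$$P_n^n(\mathcal E_n=y)\le C[y\,\sigma_n(\kappa_n)]^{-1/2},\qquad P_n^n(\mathcal D_n=y)\le Cy^{-1/2}.$$

(ii) *Suppose $P_n^n(\mathcal T_n=y)=0$ and $\beta=P_n^n(\mathcal T_n>y)\in(0,1)$. Then $\alpha=P_0^n(\mathcal T_n>y)\in(0,1)$, and the level $\alpha$ test has power $\beta$.*

*Proof.* (i) Direct integration gives the usual formula
$$\mathcal I_n^2=-n-\frac1n\sum_{i=1}^n\big[(2i-1)\log X_{(i)}+(2n-2i+1)\log(1-X_{(i)})\big].$$
Given the other observations, this is a piecewise strictly convex function of $X_1$. So it takes each value finitely often, and $\mathcal I_n$ has no atoms.

For the suprema we define *knots*. The statistic $\mathcal S_n$ has none, and $\mathcal E_n$ has $\kappa_n$ and $1-\kappa_n$. The knots of $\mathcal D_n$ are $1/n$, the points $2^{-j}\in[1/n,1/2]$, and their reflections about $1/2$.

Between consecutive knots and observations, the count $k=n\hat F_n(t)$ and the penalty are constant. For fixed $k$, the function $(k-nt)/\sigma_n(t)$ is strictly monotone. By (A.2), the function $J(|k-nt|/\sigma_n(t),\sigma_n(t))$ is a supremum of convex functions of $t$. So it is convex on $(0,1)$, and its infimum is 0.

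It follows that each of the three suprema is a maximum of values and one-sided limits at knots and observations. Each of the functions just described takes a given nonzero value at most twice. Since $F_n$ is continuous, an observation produces the value $y$ with probability zero. A knot $t$ produces the value $y$ only if $n|\hat F_n(t)-t|$ equals one of at most two fixed numbers $w\ge y\sigma_n(t)$; here we use $r(x,\sigma)\le x$.

Let $t\le1/2$ and $p=F_n(t)$. By (2.1) and (2.3), $t/2\le p\le3/4$ for large $n$. We claim that
$$P_n^n\big(n|\hat F_n(t)-t|=w\big)=O(w^{-1/2}).$$
If $np\ge w/4$, this holds because binomial point probabilities are $O([np(1-p)]^{-1/2})$. If $np<w/4$, then $nt<w/2$, so the event forces $n\hat F_n(t)\ge w$. Chebyshev's inequality bounds its probability by $\min(1,1/w)\le w^{-1/2}$.

Knots above $1/2$ are symmetric. Summing over the knots proves (i), since for $\mathcal D_n$ the sum of $\sigma_n(t)^{-1/2}$ is bounded by a convergent geometric series.

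(ii) Let $\Omega\subset(0,1)^n$ be the open set of samples with distinct coordinates, none of which is a knot. It has probability 1 under $P_0^n$ and $P_n^n$. By the representations in the proof of (i), $\mathcal T_n$ is continuous on $\Omega$. The sets $\Omega\cap\{\mathcal T_n>y\}$ and $\Omega\cap\{\mathcal T_n<y\}$ are open and nonempty, so $\alpha\in(0,1)$.

The critical value $x$ satisfies $x\le y$ and $P_0^n(x<\mathcal T_n\le y)=0$. The set $\Omega\cap\{x<\mathcal T_n<y\}$ is open and has Lebesgue measure zero, so it is empty. Hence the power is $\beta$. $\Box$

We use the lemma in the following way. If the atom of $\mathcal T_n$ at a $P_n^n$-median tends to 0, then for large $n$ there is a non-atom $y_n$ with $P_n^n(\mathcal T_n>y_n)\in(1/4,1/2]$. The levels $P_0^n(\mathcal T_n>y_n)$ are then admissible, provided they tend to 0.

### A.9. Proofs of Theorems 4-6 and Corollaries 1 and 2

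Critical values always satisfy $P_0^n(\mathcal T_n>x_n)\le\alpha_n\le P_0^n(\mathcal T_n\ge x_n)$. Also, if $\mathcal T_n/c_n\to c\in(0,\infty]$ in probability and $P_n^n(\mathcal T_n>x_n)$ stays away from 0 and 1, then $x_n/c_n\to c$.

*Theorem 4.* For admissible levels, Theorem 1 gives $x_n\sim b_n$. So for each $\rho>1$ and large $n$,
$$P_0^n(\mathcal E_n\ge\rho b_n)\le\alpha_n\le P_0^n(\mathcal E_n\ge b_n/\rho).$$
Lemma 1, (A.5) and (A.1) yield $\log(1/\alpha_n)\sim J(b_n,\sqrt{n\kappa_n})$, and Proposition 1 gives (7.1).

The medians of $\mathcal E_n$ are equivalent to $b_n$. Under (2.3), the atoms at the medians tend to 0 by Lemma A.3 and (5.1). The points $y_n$ chosen in Section A.8 satisfy $y_n\sim b_n$, so the corresponding levels tend to 0 by Lemma 1. $\Box$

*Corollary 1.* For a path, (7.1) is (1.3), and $m_n\to m$. Part (i) follows because $\psi$ is a homeomorphism of $[0,\infty]$ onto $[0,1]$. Part (ii) follows because $\psi(u)$ lies between constant multiples of $\min\{1,u^{-1}\log(2+u)\}$, and $m_n\to\infty$. $\Box$

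*Theorem 5.* We have $\mathcal S_n\ge2\mathcal K_n\ge2\sqrt{d_n}-O_P(1)$. So any thresholds whose exceedance probabilities stay away from 1 are eventually at least $\sqrt{d_n}$, and Lemma 2 applies to them. By Lemma A.3, every constant power $\beta\in(0,1)$ is therefore attained by admissible levels. For all admissible levels, Lemma 2 and Proposition 1 give
$$N_n(\mathcal S)/n\sim(\log x_n)/d_n.\tag{A.8}$$
Here $(\log x_n)/d_n$ is an upper $\beta_n$-quantile of $(\log\mathcal S_n)/d_n$. Hence $e_{\mathcal{SK}}$ exists and equals $e$ if and only if $(\log\mathcal S_n)/d_n\to e$ in probability.

By Theorem 2 and $\log a_n=o(d_n)$, we have $\log\mathcal S_n=\log^+W_n+o_P(d_n)$. Finally, for $c>0$,
$$P_n^n(\log^+W_n\le c\,d_n)=\big(1-\Lambda_n(c)/n\big)^n.\tag{A.9}$$
This tends to 0 exactly when $\Lambda_n(c)\to\infty$, and to 1 exactly when $\Lambda_n(c)\to0$. That proves (7.2). $\Box$

*Corollary 2.* In case (i), $\sup_t\mu_n(t)=O(\sqrt{d_n})$, so $\Lambda_n(c)=0$ for large $n$. In case (ii), $\mu_n(t)>\exp(c\,d_n)$ implies $t(1-t)<n\exp(-2c\,d_n)$. Hence $\Lambda_n(c)=O(n^{1+\delta}\exp(-2\delta c\,d_n))\to0$. $\Box$

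*Theorem 6.* By Theorem 3, $\mathcal I_n\to\infty$ in probability, while $E\mathcal I_n^2=1$ under $\mathbb H_0$. So Lemma A.3 provides admissible levels. For any admissible levels, $x_n/(\sqrt n\,\theta_n)\to\|A^*\|_2$.

If this limit is finite, Lemma 3 gives $\log(1/\alpha_n)\sim n\theta_n^2\|A^*\|_2^2$. If it is infinite, then for every $C$ eventually $\alpha_n\le P_0^n(\mathcal I_n\ge C\sqrt n\,\theta_n)$, and Lemma 3 gives $\log(1/\alpha_n)/(n\theta_n^2)\to\infty$. Proposition 1 completes the proof. $\Box$

### A.10. Proof of Lemma 4

Let $\rho=2^{1/k}$ with an integer $k\ge4$, so that $\rho^3<2$. For $j\ge1$, the set $\{t\le1/2:\lceil\log_2(1/t)\rceil=j\}$ is covered by at most $k$ intervals $[s,\min(\rho s,1/2)]$. On such an interval $\sigma_n(t)\le\rho\sigma_n(s)$, so (A.1) gives $J(Z_n(t),\sigma_n(t))\le\rho J(Z_n(t),\sigma_n(s))$.

By (A.7), if $\mathcal D_n\ge x$, then on one of these intervals or its reflection
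$$J\big(\sup Z_n,\sigma_n(s)\big)\ge\rho^{-1}(x^2/2+2\log j).$$
Lemma A.1 now gives
$$P_0^n(\mathcal D_n\ge x)\le4k\exp\{-x^2/(2\rho^3)\}\sum_{j\ge1}j^{-2/\rho^3}.$$
The series converges, and taking $k$ large proves the first assertion.

For the second, note that $\mathcal D_n\ge r(\mathcal E_n(1/2),\sqrt n/2)$ and that $r(\rho x_n,\sqrt n/2)\ge x_n$ for large $n$. Apply Lemma 1 to $\rho x_n$ with $\kappa_n=1/2$, and let $\rho\downarrow1$. $\Box$

### A.11. Proof of Theorem 7

(i) For fixed $t$, we have $Z_n(t)/(\sqrt n\,\theta_n)\to|A^*(t)|$ and $Z_n(t)/\sigma_n(t)\to0$ in probability. So (A.7) gives $\mathcal D_n/(\sqrt n\,\theta_n)\ge|A^*(t)|-o_P(1)$.

Suppose $m<\infty$ and use (A.6). Let $Z_n^0$ and $\mathcal D_n^0$ be computed from $U_1,\dots,U_n$. Given $\nu$, apply Lemma A.2 (a) to $U_1,\dots,U_\nu$ and to $H(Y_1),\dots,H(Y_\nu)$. Since $\min(H(t),1-H(t))\le|A(t)|+\min(t,1-t)$, with probability at least $1-2\eta$ we have, for all $t$,
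$$\nu|\hat H_\nu(t)-G_\nu(t)|\le(1+\epsilon)\nu|A(t)|+2\epsilon\nu\min(t,1-t)+2K.$$
On $[1/n,1-1/n]$ we have $\sigma_n(t)\ge1/\sqrt2$, and therefore
$$Z_n(t)\le Z_n^0(t)+\nu n^{-1/2}[(1+\epsilon)m+2\epsilon]+3K.$$
As $\psi$ is decreasing and at most 1, $r(x+y,\sigma)\le r(x,\sigma)+y$. Hence
$$\mathcal D_n\le\mathcal D_n^0+\nu n^{-1/2}[(1+\epsilon)m+2\epsilon]+3K,$$
and $\mathcal D_n^0=O_P(1)$ by Lemma 4.

Thus $\mathcal D_n/(\sqrt n\,\theta_n)\to m$ in probability, whether $m$ is finite or not. Lemmas A.3 and 4 provide admissible levels. Arguing as for Theorem 6, with Lemma 4 in place of Lemma 3, we get $\log(1/\alpha_n)/(n\theta_n^2)\to m^2/2$. Proposition 1 gives the formula. Its value is at least 1 because $|A^*|\ge2|A|$.

(ii) The assumptions imply (5.1). Put $\sigma=\sigma_n(\kappa_n)$ and $J_n=J(b_n,\sigma)$. As in Section A.3, $J_n\sim J(b_n,\sqrt{n\kappa_n})$. So Theorem 4 gives admissible levels for $\mathcal E_n$, and $N_n(\mathcal E)\sim J_n/(2\Delta_n^2)$.

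For large $n$ we have $\sigma^2\ge\ell_n/4$, so $J_n/\ell_n\to\infty$ by (A.1). On the other hand, $\pi^2(\kappa_n)=O(\ell_n)$. Taking $\kappa=\kappa_n$ in (9.1) and using Theorem 1 and (A.1), we obtain
$$\mathcal D_n\ge(1-o_P(1))\sqrt{2J_n}.$$
In particular $\mathcal D_n\to\infty$ in probability, so Lemmas A.3 and 4 provide admissible levels for $\mathcal D_n$. For any such levels, $x_n\ge(1-o(1))\sqrt{2J_n}$. The first part of Lemma 4 then gives $\log(1/\alpha_n)\ge(1-o(1))J_n$, and Proposition 1 completes the proof. $\Box$

## References

Anderson, T. W. and Darling, D. A. (1952). Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes. *Ann. Math. Statist.* **23** 193-212.

Bennett, G. (1962). Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc.* **57** 33-45.

Berk, R. H. and Jones, D. H. (1979). Goodness-of-fit test statistics that dominate the Kolmogorov statistics. *Z. Wahrsch. Verw. Gebiete* **47** 47-59.

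Borovkov, A. A. and Sycheva, N. M. (1968). On asymptotically optimal non-parametric criteria. *Theory Probab. Appl.* **13** 359-393.

Ćmiel, B., Inglot, T. and Ledwina, T. (2020). Intermediate efficiency of some weighted goodness-of-fit statistics. *J. Nonparametr. Stat.* **32** 667-703. Statements and numbering are quoted from arXiv:1906.09143.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32** 962-994.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29** 124-152.

Dümbgen, L. and Wellner, J. A. (2014). Confidence bands for distribution functions: a new look at the law of the iterated logarithm. arXiv:1402.2918.

Eicker, F. (1979). The asymptotic distribution of the suprema of the standardized empirical processes. *Ann. Statist.* **7** 116-138.

Inglot, T. (2019). Intermediate efficiency of tests under heavy-tailed alternatives. arXiv:1902.06622.

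Inglot, T. and Ledwina, T. (1990). On probabilities of excessive deviations for Kolmogorov-Smirnov, Cramér-von Mises and chi-square statistics. *Ann. Statist.* **18** 1491-1495.

Inglot, T. and Ledwina, T. (1993). Moderately large deviations and expansions of large deviations for some functionals of weighted empirical process. *Ann. Probab.* **21** 1691-1705.

Inglot, T., Ledwina, T. and Ćmiel, B. (2019). Intermediate efficiency in nonparametric testing problems with an application to some weighted statistics. *ESAIM Probab. Stat.* **23** 697-738.

Jaeschke, D. (1979). The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. *Ann. Statist.* **7** 108-115.

Jager, L. and Wellner, J. A. (2004). On the "Poisson boundaries" of the family of weighted Kolmogorov statistics. *IMS Lecture Notes Monogr. Ser.* **45** 319-331.

Kallenberg, W. C. M. (1983). Intermediate efficiency, theory and examples. *Ann. Statist.* **11** 170-182.

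Ledwina, T. (2026). On weighted Kolmogorov-Smirnov-type tests for the two-sample problem. arXiv:2612.05321.

Li, J. and Siegmund, D. (2015). Higher criticism: $p$-values and criticism. *Ann. Statist.* **43** 1323-1350.

Mason, D. M. (1985). Some large deviation results for weighted empirical processes. *Statistics & Decisions*, Suppl. **2** 89-98.

Massart, P. (1990). The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. *Ann. Probab.* **18** 1269-1283.

Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics*. Wiley, New York.
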